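# Most powerful weighted triangle tests for high-dimensional geometry in heterogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average clustering coefficient and the sum of weighted triangles weight the triangles of a network in order to detect latent geometry. We ask which weighting is best, and whether any other test can beat it. The null model has independent edges with unequal probabilities. The alternative has the same edge probabilities, latent points on a sphere in dimension $D\ge n^\epsilon$, and an arbitrary connection function for each pair. When the edge probabilities are dominated by a rank-one matrix of trace at most $D^{3/8-\epsilon}$, we determine the asymptotic total variation distance between the models. At and above the critical dimension, the log-likelihood ratio reduces to an explicit weighted sum of centered triangles. For a class of Chung–Lu graphs that includes power laws with exponent in $(2,3)$, we construct a test that uses only the observed graph. Against threshold alternatives at the critical dimension, it is asymptotically as powerful as the likelihood ratio test that knows all vertex weights. For bounded rank-one weights, we also compute the efficiencies of the two classical statistics.

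## 1 Introduction

Many networks have both very unequal degrees and many triangles. A common explanation for the triangles is a hidden geometry in which nearby vertices tend to be joined. Vertices of large degree create triangles too, so a test for geometry has to separate the two effects.

The usual remedy is to weight each triangle by a function of its degrees. The average clustering coefficient [21] is the oldest statistic of this kind. Michielan, Litvak and Stegehuis [18] showed that it can fail in scale-free networks, and proposed the sum of weighted triangles instead. Yuan and Zhao [22] derived the null distributions of both statistics in a heterogeneous Erdős–Rényi graph of density $n^{-\alpha}$. They found that the variance of the average clustering coefficient has a phase transition at $\alpha=1/2$. These results calibrate the tests, but do not say how much of the available evidence they use.

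The limits of detection have mostly been studied for homogeneous graphs with edge probability $p$. Bubeck, Ding, Eldan and Rácz [5] introduced signed triangles and found the critical dimension for constant $p$. After progress in [4, 15, 11, 7], Du, Mao, Sun, Wu and Xu [8] established its order, $(np\log(1/p))^3$, for sparse graphs with polynomial average degree. The limit of the likelihood ratio was found by Mao and Wee [16] for constant $p$; see also [14] for quadratic kernels. For heterogeneous graphs, Friedrich, Göbel, Katzmann and Schiller [9] showed that geometric models on the torus approach the Chung–Lu model as the dimension grows. Degree-corrected signed triangles have been used to test for communities [12].

In this paper we find the asymptotically most powerful test for spherical geometry in heterogeneous graphs, under the domination condition (2.1) below. The result allows sparse graphs, a different connection function for each pair, and hubs whose degrees far exceed the dimension. For the Chung–Lu graphs of Definition 2.4, we show that not knowing the $n$ vertex weights costs no power at the critical dimension. We then compare the classical statistics with this benchmark. For bounded rank-one weights, the transition found in [22] is the point at which the average clustering coefficient loses all its power against critical alternatives. In sparse scale-free graphs, the sum of weighted triangles does not respond to these alternatives.

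Section 2 introduces the models and states the results. Section 3 contains the proofs.

**Notation.** Limits are taken as $n\to\infty$, and $\ell=\log n$. We write $a\lesssim b$ if $a\le \ell^C b$ for some constant $C$ and all large $n$. The symbol $n^{-\infty}$ denotes a quantity that is $O(n^{-C})$ for every $C$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $n^{-\infty}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Total variation distance, relative entropy and mutual information are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $I$. For $S\subset[n]$, put $X_S=(X_i)_{i\in S}$.

## 2 Main results

Let $\pi$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^D$, where $D=D_n$. Let $X_1,\dots,X_n$ be independent with law $\pi$, and put $U_{ij}=\sqrt D\langle X_i,X_j\rangle$.

**Definition 2.1.** For $i<j$, let $K_{ij}:\mathbb R\to[0,1]$ be measurable, possibly depending on $n$, and let $\mu_{ij}=\mathbb E K_{ij}(U_{ij})$. The *geometric model* $P_n$ is the law of the adjacency matrix
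$$A_{ij}=\mathbf 1\{\xi_{ij}\le K_{ij}(U_{ij})\},$$
where the $\xi_{ij}$ are independent uniform variables on $[0,1]$, independent of the $X_i$. Under the *null model* $Q_n$, the $A_{ij}$ are independent with means $\mu_{ij}$. We call $P_n$ a *threshold model* if $K_{ij}(u)=\mathbf 1\{u\ge t_{ij}\}$ and $D\ge n^\epsilon$ for some constant $\epsilon>0$.

Write $\bar A_{ij}=A_{ij}-\mu_{ij}$, $\sigma_{ij}^2=\mu_{ij}(1-\mu_{ij})$, $\mu_i=\sum_{j\ne i}\mu_{ij}$ and $L_n=dP_n/dQ_n$.

### 2.1 The optimal weighted triangles

Define
$$\lambda_{ij}=\frac{\mathbb E[U_{ij}K_{ij}(U_{ij})]}{\sigma_{ij}^2},\qquad 
\mathcal S_n=\sum_{i<j<k}\lambda_{ij}\lambda_{jk}\lambda_{ki}\,\bar A_{ij}\bar A_{jk}\bar A_{ki},$$
with $\lambda_{ij}=0$ if $\sigma_{ij}=0$. Thus $\lambda_{ij}\bar A_{ij}=\mathbb E[U_{ij}\mid A_{ij}]$ in the geometric model. Let $s_n^2$ be the variance of $\mathcal S_n$ under $Q_n$, and let $v_n=s_n/\sqrt D$.

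**Theorem 2.2.** *Suppose there are a constant $\epsilon>0$ and positive numbers $\theta_1,\dots,\theta_n$, depending on $n$, such that*
$$\mu_{ij}\le\theta_i\theta_j,\qquad \nu:=\sum_i\theta_i^2\le D^{3/8-\epsilon},\qquad D\ge n^\epsilon. \tag{2.1}$$
*Then*
$$\mathrm{TV}(P_n,Q_n)=2\Phi(v_n/2)-1+o(1). \tag{2.2}$$
*If $v_n\to v<\infty$, then under $Q_n$,*
$$\log L_n=\frac{\mathcal S_n}{\sqrt D}-\frac{v^2}{2}+o_P(1),\qquad \frac{\mathcal S_n}{\sqrt D}\Rightarrow\mathcal N(0,v^2). \tag{2.3}$$
*In that case no test of asymptotic level $\Phi(-z)$ has asymptotic power above $\Phi(v-z)$. If $v>0$, the test $\{\mathcal S_n>zs_n\}$ attains this bound.*

The exponent $3/8$ comes from the proof. What matters is that it exceeds $1/3$, because in the examples below the critical dimension is $\nu^3$ up to logarithmic factors.

For threshold models the weights are explicit. Put
$$\lambda(\mu)=\frac{\phi(\Phi^{-1}(\mu))}{\mu(1-\mu)},\qquad J(\mu)=\lambda(\mu)^2\mu(1-\mu),\qquad D_n^*=\sum_{i<j<k}J(\mu_{ij})J(\mu_{jk})J(\mu_{ki}),$$
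with $J(0)=J(1)=0$. We show in Section 3.2 that
$$\lambda_{ij}=(1+o(1))\lambda(\mu_{ij})\quad\text{uniformly over pairs with }\sigma_{ij}^2\ge n^{-3}. \tag{2.4}$$
As $\mu\to0$, $\lambda(\mu)\sim\sqrt{2\log(1/\mu)}$. So once the edges are centered, unlikely edges should be favored only logarithmically.

**Corollary 2.3.** *For the following threshold models, $\mathrm{TV}(P_n,Q_n)=2\Phi\big(\tfrac12\sqrt{D_n^*/D}\big)-1+o(1)$.*

*(i) Let $\mu_{ij}=n^{-\alpha}w_{ij}$ with constants $\alpha,\beta\in(0,1)$ and $w_{ij}\in[\beta,1]$, as in [22]. Then*
$$D_n^*\sim(2\alpha\log n)^3\sum_{i<j<k}\mu_{ij}\mu_{jk}\mu_{ki}.$$

*(ii) Let $\mu_{ij}=\min(1,w_iw_j/n)$ with $w_i=(n/i)^{1/(\tau-1)}$ and $\tau\in(2,3)$. Then*
$$D_n^*\sim\frac1{12}\Big(\int_1^\infty J\big(u^{-1/(\tau-1)}\big)\frac{du}{\sqrt u}\Big)^3\,n^{3(3-\tau)/2}.$$

### 2.2 Unknown vertex weights

The statistic $\mathcal S_n$ requires the $\mu_{ij}$, which are rarely known. We remove this requirement for the following null models.

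**Definition 2.4.** Fix $\beta\in(0,1)$, $\gamma\in[0,1)\setminus\{1/2\}$ and $0<\alpha<\max(1,2\gamma)$. A *Chung–Lu graph of type $(\alpha,\gamma)$* has $\mu_{ij}=\min(1,n^{-\alpha}w_iw_j)$, where, after relabelling the vertices,
$$\beta\,(n/i)^\gamma\le w_i\le\beta^{-1}(n/i)^\gamma .$$

The case $\gamma=0$ contains the rank-one model of [22]. The case $\alpha=1$, $\gamma>1/2$ gives sparse scale-free graphs with exponent $\tau=1+1/\gamma\in(2,3)$, the regime of [18].

The following statistic uses none of $\alpha,\beta,\gamma,w,D$.

1. Put each vertex in a set $\mathcal R$ independently with probability $1/\ell$. Let $r_i=\sum_{j\in\mathcal R}A_{ij}$ and $\hat x_i=r_i(\ell/\sum_jr_j)^{1/2}$.
2. Take the vertices outside $\mathcal R$ with $r_i\ge\ell^6$ and $\hat x_i\le\ell$. Sort them by $r_i$ and cut the list into consecutive groups of size $k=\lceil\ell\rceil$. Discard an incomplete last group, and every group in which $\max r_i/\min r_i>1+\ell^{-2}$. Let $\hat x_a$ be the largest $\hat x_i$ in group $a$.
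3. For groups $a\ne b$, let $\hat\mu_{ab}=\hat x_a\hat x_b$. If $\hat\mu_{ab}\le1-1/\ell$, put $\hat\lambda_{ab}=\lambda(\hat\mu_{ab})$ and $\hat J_{ab}=J(\hat\mu_{ab})$. Otherwise set both to zero.
4. Let $A_{ab}$ be the $k\times k$ block of $A$ between the two groups. Put $B_{ab}=\Pi A_{ab}\Pi$, where $\Pi=I_k-k^{-1}\mathbf 1\mathbf 1^\top$.

Define
$$\hat{\mathcal Z}_n=\frac{\sum_{a<b<c}\hat\lambda_{ab}\hat\lambda_{bc}\hat\lambda_{ca}\operatorname{tr}(B_{ab}B_{bc}B_{ca})}{\big(k^3\sum_{a<b<c}\hat J_{ab}\hat J_{bc}\hat J_{ca}\big)^{1/2}},$$
and set it to zero if it is undefined.

**Theorem 2.5.** *Let $Q_n$ be a Chung–Lu graph of type $(\alpha,\gamma)$. Then $\hat{\mathcal Z}_n\Rightarrow\mathcal N(0,1)$ under $Q_n$. If $P_n$ is the corresponding threshold model and $\sqrt{D_n^*/D}\to v<\infty$, then (2.1) holds, $v_n\to v$, and $\hat{\mathcal Z}_n\Rightarrow\mathcal N(v,1)$ under $P_n$. Hence the test $\{\hat{\mathcal Z}_n>z\}$ is asymptotically most powerful against these alternatives, even among tests that know all the parameters.*

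We make no claim about the power of this test when $D=o(D_n^*)$.

### 2.3 The average clustering coefficient and the sum of weighted triangles

Let $d_i$ be the degree of vertex $i$. The two statistics studied in [22] are
$$\overline{\mathcal C}_n=\frac1n\sum_i\frac{\sum_{j\ne k}A_{ij}A_{jk}A_{ki}}{d_i(d_i-1)},\qquad \mathcal T_n=\sum_{i<j<k}\frac{A_{ij}A_{jk}A_{ki}}{d_id_jd_k},$$
with $0/0=0$. Standardize a statistic by its null mean and variance. We say that it has *efficiency* $\mathsf e$ if it then converges to $\mathcal N(0,1)$ under $Q_n$ and to $\mathcal N(v\sqrt{\mathsf e},1)$ under $P_n$.

**Theorem 2.6.** *Let $Q_n$ be a Chung–Lu graph of type $(\alpha,\gamma)$. Let $P_n$ be the corresponding threshold model, with $\sqrt{D_n^*/D}\to v\in(0,\infty)$.*

*(i) Let $\gamma=0$, and suppose $n^{-1}\sum_iw_i^r\to\bar w_r$ for $r=-2,1,2$. Then*
$$\mathsf e(\mathcal T_n)=\Big(\frac{\bar w_1^2}{\bar w_2}\Big)^3,\qquad 
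\mathsf e(\overline{\mathcal C}_n)=\begin{cases}\dfrac{3}{2+\bar w_2\bar w_{-2}},&\alpha>1/2,\\[2mm]0,&\alpha<1/2.\end{cases}$$

*(ii) Let $\alpha=1$ and $\gamma>1/2$. Then $\mathbb E_{P_n}f(\mathcal T_n)-\mathbb E_{Q_n}f(\mathcal T_n)\to0$ for every bounded Lipschitz function $f$.*

In case (i), neither statistic is fully efficient unless the weights are asymptotically constant. Part (ii) does not conflict with [18], where the dimension is fixed.

## 3 Proof of main results

We add the vertices one at a time and expand each conditional likelihood in posterior means, following [4, 15, 17]. As in [7], these means are bounded by mutual information. The main work is Lemma 3.5, which bounds the information that the whole graph carries about a few latent points. We prove it by replacing the edges, one at a time, with randomly erased observations. This is the tensorization argument for less noisy channels [13], used on graphs in [19]. Here each replacement needs a smooth posterior law, and Lemma 3.4 supplies this even at hubs.

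Let $U$ have the law $\omega$ of $U_{12}$, so that $\mathbb Ee^{tU}\le e^{t^2/2}$. For a pair $e$, put $a_e=\lambda_e\sigma_e$ and $\mu_e'=\min(\mu_e,1-\mu_e)$. The Cauchy–Schwarz and Jensen inequalities give
$$a_e^2\le\min\{1,\ 4\mu_e'\log(1/\mu_e')\}. \tag{3.1}$$

Until the end of Section 3.1 we assume (2.1). We may suppose that $\epsilon<3/8$, $\nu\ge1$ and $\theta_1\ge\dots\ge\theta_n$. Then
$$\theta_i\theta_j\le\nu,\qquad \sum_{j<t}\mu_{jt}\le\theta_t\sum_{j<t}\theta_j\le\nu. \tag{3.2}$$
Write $\theta(S)=\sum_{i\in S}\theta_i$ and $\Theta(S)=\sum_{\{i,j\}\subset S}\theta_i\theta_j$.

Under either law, with probability $1-O(1/n)$, all pairs with $\sigma_e^2<n^{-3}$ take their more likely value. Deleting these pairs from the data changes $L_n$ by $o(1)$ in $L^1(Q_n)$. By (3.1), it changes $\mathcal S_n/\sqrt D$ by $o(1)$ in $L^2(Q_n)$. We therefore delete them.

Put $\chi_e=\bar A_e/\sigma_e$ and $\kappa_e=(K_e-\mu_e)/\sigma_e$. Given the latent points, $A_e$ has density $1+\chi_e\kappa_e(U_e)$ with respect to its null law. We use three standard tools.

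*Hypercontractivity* [2]. A polynomial $f$ of bounded degree on a product of boundedly many spheres satisfies $\|f\|_q\le q^C\|f\|_2$ for $q\ge2$, with $C$ independent of $D$. Hence $|f|\lesssim\|f\|_2$ w.o.p.

*Pinsker's inequality.* Let $\mathcal F\subset\mathcal F'$. If $|Y|\le b$ w.o.p. and $\mathbb EY^4\le n^{O(1)}$, then truncation gives
$$\mathbb E\big(\mathbb E[Y|\mathcal F']-\mathbb E[Y|\mathcal F]\big)^2\le4b^2I(Y;\mathcal F'\mid\mathcal F)+n^{-\infty}. \tag{3.3}$$

*The Funk–Hecke formula.* Let $h_0=1$, $h_1(u)=u$, $h_2,\dots$ be the orthonormal polynomials of $\omega$, and let $\hat f(k)=\mathbb E[f(U)h_k(U)]$. For $\langle x,x'\rangle=r$,
$$H_{f,g}(r):=\int f(\sqrt D\langle z,x\rangle)\,g(\sqrt D\langle z,x'\rangle)\,\pi(dz)=\sum_k\hat f(k)\hat g(k)G_k(r).$$
Here $G_k(r)=\mathbb E(r+\mathrm i\sqrt{1-r^2}\,\zeta)^k$ is the normalized Gegenbauer polynomial, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. The bracket has modulus at most $\min(1,|r|+|\zeta|)$. So, with $\rho=|r|+D^{-1/2}$,
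$$|G_k(r)|\le C_j\rho^j\qquad\text{for all }k\ge j. \tag{3.4}$$

We have $\|\kappa_e\|_2\le1$ and $\mathbb E|\kappa_e(U)|\le2\sigma_e$. Hence $|\hat\kappa_e(k)|\lesssim\sigma_e$ for each fixed $k$. Since $\hat\kappa_e(1)=a_e$, this gives $|\lambda_e|\lesssim1$. Applying (3.4) with a large constant $j$ to the tail of the series, we obtain
$$|H_{\kappa_e,\kappa_{e'}}(r)-a_ea_{e'}r|\lesssim\sigma_e\sigma_{e'}\rho^2\qquad\text{for }|r|\le D^{-1/4}. \tag{3.5}$$

We now prove five lemmas. For a single sphere, the first is due to [6, 1]; we recall its proof.

**Lemma 3.1.** *For each $k$ in a finite set $T$, let $y_{k1},\dots,y_{kM}$ be unit vectors with $\sum_cy_{kc}y_{kc}^\top\preceq bI_D$. Let $(Z_k)_{k\in T}$ have law $\mathsf m$ on $\mathbb S^T$, and let $\mathsf m_c$ be the law of $(\sqrt D\langle Z_k,y_{kc}\rangle)_{k\in T}$. Then*
$$\sum_c\mathrm{KL}(\mathsf m_c\|\omega^T)\le2b\,\mathrm{KL}(\mathsf m\|\pi^T).$$

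**Proof of Lemma 3.1.** By the chain rule and convexity of relative entropy, it suffices to treat $|T|=1$. Let $f$ be a density on $\mathbb S$, and let $f_c$ be its average over the rotations fixing $y_c$. This averaging commutes with the heat flow. Relative entropy is the time integral of the Fisher information $\int|\nabla f|^2/f$ along that flow, so it suffices to compare Fisher informations.

Let $\partial_c$ be the derivative along unit-speed meridians toward $y_c$. By Cauchy–Schwarz, $\int|\nabla f_c|^2/f_c\le\int(\partial_cf)^2/f$. At a point $x$ we have $\langle\nabla f,y_c\rangle^2=(1-\langle x,y_c\rangle^2)(\partial_cf)^2$. Therefore
$$\sum_c(\partial_cf)^2\le\sum_c\langle\nabla f,y_c\rangle^2+|\nabla f|^2\sum_c\langle x,y_c\rangle^2\le2b|\nabla f|^2.\qquad\square$$

We need two consequences. Taking a uniformly random orthonormal basis shows that, if $X_i$ is independent of $(X_T,Y)$, then
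$$I\big((U_{ik})_{k\in T};Y\mid X_i\big)\le\frac2D\,I(X_T;Y). \tag{3.6}$$
Next, suppose $B_c\subset\mathbb S^T$ depends only on $(\langle Z_k,y_{kc}\rangle)_k$. Taking $\mathsf m=\pi^T(\cdot\mid\bigcap_cB_c)$ gives
$$\pi^T\Big(\bigcap_cB_c\Big)\le\prod_c\pi^T(B_c)^{1/(2b)}. \tag{3.7}$$

We now define the erased observations. Let $m=\lceil200/\epsilon\rceil$. Cut $\mathbb R$ into $m$ intervals at $1,\dots,m-1$, and let $\mathrm{bin}(u)$ be the interval containing $u$. Let $\Lambda\ge1$ be a power of $\ell$, to be fixed in Lemma 3.5. Independently of everything else, put each undeleted pair in a set $\Gamma$ with probability $q_{ij}=\min(1,\Lambda\theta_i\theta_j)$. Let $O_e=(A_e,\mathrm{bin}(U_e))$ if $e\in\Gamma$, and let $O_e$ be blank otherwise. Write $O^S$ and $A^S$ for the entries on all pairs not contained in $S$.

**Lemma 3.2.** *For all $S\subset[n]$, $\ I(X_S;O^S)\lesssim(\nu^2/D)\,\Theta(S)$.*

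**Proof of Lemma 3.2.** For $S\subset V\subset[n]$, let $F(S,V)=I(X_S;(O_e)_{e\subset V,\,e\not\subset S})$. Put $c_0=\Lambda\log(2m)$ and $c=6c_0(\Lambda\nu)^2/D$, so that $c\le c_0$ for large $n$. We prove $F(S,V)\le c\,\Theta(S)$ by induction on $|V|$.

If $|S|\le1$, then $F=0$ by rotation invariance. Otherwise, let $i\in S$ have the smallest $\theta_i$, and put $R=S\setminus\{i\}$ and $V'=V\setminus\{i\}$. Let $Y$ be the data appearing in $F(R,V')$. Let $T=\{k\in V\setminus S:ik\in\Gamma\}$, which is independent of $(X,Y)$. Then
$$F(S,V)=F(R,V')+\mathbb E_T\,I\big(X_S;(O_{ik})_{k\in T}\mid Y\big).$$
For fixed $T$, the vector $(O_{ik})_{k\in T}$ is independent of $X_i$. By (3.6), the last mutual information is at most
$$I\big((U_{ik})_{k\in T};X_R,Y\mid X_i\big)\le\frac2DI(X_T;X_R,Y)=\frac2D\big[I(X_{R\cup T};Y)-F(R,V')\big].$$
Each entry $O_e$ adds at most $q_e\log(2m)$ to the information. Hence
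$$I(X_{R\cup T};Y)\le F(R\cup T,V')+c_0[\Theta(R\cup T)-\Theta(R)].$$
The induction hypothesis now gives
$$F(S,V)\le c\,\Theta(R)+\frac{2(c+c_0)}D\,\mathbb E[\Theta(R\cup T)-\Theta(R)].$$
Since $\theta_i\le\theta(R)$, the expectation is at most
$$\Lambda\nu\theta_i\theta(R)+\tfrac12(\Lambda\nu\theta_i)^2\le\tfrac32(\Lambda\nu)^2\theta_i\theta(R).$$
Thus $F(S,V)\le c\,\Theta(R)+c\,\theta_i\theta(R)=c\,\Theta(S)$. $\square$

For a vertex set $V$ and a $\sigma$-field $\mathcal F$, define
$$\mathrm{loc}(V,\mathcal F,b)=\sup\mathbb P(X_V\in B),$$
where the supremum is over $\mathcal F$-measurable random sets $B$ with $\pi^V(B)\le e^{-b}$. Suppose $Y$ lies w.o.p. in a deterministic set of size at most $e^{b'}$. Taking the union of the sets $B$ over these values gives
$$\mathrm{loc}(V,\mathcal F\vee\sigma(Y),b)\le\mathrm{loc}(V,\mathcal F,b-b')+n^{-\infty}. \tag{3.8}$$
The next lemma says that vertices can be located through their neighbors only if the neighbors are located much more precisely.

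**Lemma 3.3.** *Let $V,T\subset[n]$ be disjoint, and give each $k\in T$ a parent $k^*\in V$. Suppose $X_V$ is independent of $(\mathcal F,X_T)$, and $Y$ is an $\mathcal F$-measurable function of $(U_{kk^*})_{k\in T}$. If $b\ge\ell^3$, then*
$$\mathrm{loc}(V,\mathcal F\vee\sigma(Y),b)\le\mathrm{loc}(T,\mathcal F,bD/\ell^3)+n^{-\infty}.$$

**Proof of Lemma 3.3.** Condition on $\mathcal F$, and take sets $B(Y)$ of measure at most $e^{-b}$. For $x\in\mathbb S^V$, let $B_x=\{y\in\mathbb S^T:x\in B(Y(x,y))\}$. Under $\pi^V\otimes\pi^T$, the variable $Y$ is independent of $x$. Hence $\int\pi^T(B_x)\,\pi^V(dx)\le e^{-b}$.

Call $x$ *good* if $\pi^T(B_x)\le e^{-b/2}$. Put $\delta=e^{-\ell^2}$ and
$$B'=\big\{y:\ \pi^V\{x\text{ good}:y\in B_x\}\ge\delta\big\}.$$
By independence, $\mathbb P(X_V\in B(Y))\le e^{-b/2}+\delta+\mathbb P(X_T\in B')$. It remains to bound $\pi^T(B')$.

Let $M=\lfloor D/\ell^2\rfloor$, and draw $x^1,\dots,x^M$ independently from $\pi^V$. Call the sample *spread* if $\sum_cx_i^c(x_i^c)^\top\preceq40I_D$ for all $i\in V$. We have $\mathbb Ee^{U^2/4}\le\sqrt2$. A $1/4$-net of $\mathbb S$ then shows that the sample fails to be spread with probability at most
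$$n\,9^D2^{M/2}e^{-5D}\le ne^{-2D}\le\delta^M/2.$$
So, for each $y\in B'$, with probability at least $\delta^M/2$ the sample is spread, all its members are good, and $y\in\bigcap_cB_{x^c}$. For a spread sample of good points, (3.7) bounds the measure of this intersection by $e^{-bM/160}$. By Fubini's theorem,
$$\pi^T(B')\le2\delta^{-M}e^{-bM/160}\le e^{-bD/\ell^3}.\qquad\square$$

Fix a set $S$ of bounded size. Let $\prec$ list $S$ first, followed by the other vertices in their original order. We turn $A^S$ into $O^S$ one pair at a time, in decreasing order of the later endpoint.

Consider the step at $e=\{i,j\}$, where $i\prec j$ and $j\notin S$. Let $\mathcal Y$ be the current data on all other pairs not contained in $S$. Every pair containing a vertex after $j$ has already been converted. Put
$$R=\{k\prec j:k\ne i\}\cup\{k\succ j:ik\in\Gamma\}.$$
Let $\mathcal H$ be generated by $(\xi_{e'},\mathbf 1\{e'\in\Gamma\})_{e'\ne e}$, by $X_R$, and by the entries of $\mathcal Y$ on pairs not containing $i$. Then $X_i$ is independent of $(\mathcal H,X_j)$. Moreover, $\mathcal Y$ and $X_S$ are measurable with respect to $\mathcal G=\mathcal H\vee\sigma(X_i)$.

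**Lemma 3.4.** *Let $f$ be the conditional density of $X_j$ given $\mathcal H$. Then $f(X_j)\le\exp(D^{4/5})$ w.o.p., uniformly over $S$ and the steps.*

**Proof of Lemma 3.4.** Run a breadth-first search from $j$ in the graph $\Gamma$, restricted to $\{k\succeq j\}\setminus R$. Let $V_0=\{j\},V_1,\dots$ be its layers. Let $e_g$ be the number of pairs of $\Gamma$, other than tree edges, that join $V_g$ to $V_g\cup V_{g+1}\cup R$. We first show that, for each fixed $g$,
$$e_g\lesssim\nu^{2g+2}\quad\text{w.o.p.} \tag{3.9}$$

Every $k\succ j$ has $\theta_k\le\theta_j$. Expose the pairs at $i$ first, and then the layers in turn. Chernoff's inequality gives, w.o.p.,
$$\theta(R\cap\{k\succ j\})\lesssim\theta_i\nu+\theta_j,\qquad\theta(V_{g+1})\lesssim\nu\,\theta(V_g)+\theta_j.$$
Together with (3.2), this yields $\theta_j\theta(R)\lesssim\nu^2$ and $\theta(V_g)\lesssim\theta_j\nu^g$. When looking for the parent of a vertex, stop at the first edge found. The edges counted by $e_g$ then lie among unexamined pairs, and their conditional mean number is at most
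$$\Lambda\,\theta(V_g)\big[\theta(V_g)+\theta(V_{g+1})+\theta(R)\big]\lesssim\nu^{2g+2}.$$
Another Chernoff bound proves (3.9).

Now condition on $\Gamma\setminus\{e\}$ satisfying (3.9) for the boundedly many $g$ used below. Let $\mathcal F_g$ be generated by $(\xi_{e'})_{e'\ne e}$, $X_R$, and the entries of $\mathcal Y$ on pairs avoiding $\{i\}\cup V_0\cup\dots\cup V_{g-1}$. Thus $\mathcal F_0=\mathcal H$, and $X_{V_g}$ is independent of $(\mathcal F_{g+1},X_{V_{g+1}})$.

We obtain $\mathcal F_g$ from $\mathcal F_{g+1}$ by adding the entries on the tree edges between $V_g$ and $V_{g+1}$, and at most $e_g$ further entries with $2m$ values each. For $g=0$ we also add the unconverted entries $A_{kj}$ with $k\prec j$. By (3.2), w.o.p. the number of these equal to one is $\lesssim\nu$.

Put $b_g=D^{4(g+1)/5}$. Since $\nu^2\le D^{3/4}$, the added entries off the tree lie w.o.p. in a set of size at most $e^{b_g/2}$. By (3.8) and Lemma 3.3,
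$$\mathrm{loc}(V_g,\mathcal F_g,b_g)\le\mathrm{loc}(V_{g+1},\mathcal F_{g+1},b_{g+1})+n^{-\infty}.$$
Choose a constant $g$ with $b_g\ge n^3$. Removing all remaining entries by (3.8) gives $\mathrm{loc}(V_g,\mathcal F_g,b_g)\le(2m)^{n^2}e^{-n^3}+n^{-\infty}$. Hence $\mathrm{loc}(\{j\},\mathcal H,b_0)=n^{-\infty}$. Apply this to the set $\{f>e^{b_0}\}$, whose measure is at most $e^{-b_0}$. $\square$

**Lemma 3.5.** *Uniformly over sets $S$ of bounded size,*
$$I(X_S;A^S)\lesssim\frac{\nu^2}D\Theta(S)+n^{-2},\qquad I(X_S;A)\lesssim\Theta(S)+n^{-2}.$$

**Proof of Lemma 3.5.** The second bound follows from the first, since $A_e$ has entropy $\lesssim\mu_e$. By Lemma 3.2 and the chain rule, it suffices to show that at each step
$$I(X_S;A_e\mid\mathcal Y)\le I(X_S;O_e\mid\mathcal Y)+O(n^{-4}). \tag{3.10}$$
This is immediate if $q_e=1$. So let $q_e<1$, in which case $q_e\ge\Lambda\sigma_e^2$.

Put $f_0=f\,\mathbf 1\{f\le\exp(D^{4/5})\}$. By Lemma 3.4, $\mathbb E\int(f-f_0)\,d\pi=n^{-\infty}$. For $u\in L^2(\omega)$, let
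$$T_u(z)=\int u(\sqrt D\langle z,x\rangle)f_0(x)\,\pi(dx).$$
If $\|u\|_\infty\lesssim1$, then $\mathbb E[u(U_e)|\mathcal G]=T_u(X_i)$ up to an error $n^{-\infty}$ in $L^2$. Suppose $u$ is orthogonal to the polynomials of degree less than $k$. Splitting at $|\langle x,x'\rangle|=D^{-1/20}$ and using (3.4), we get
$$\int T_u^2\,d\pi=\iint H_{u,u}(\langle x,x'\rangle)f_0(x)f_0(x')\,d\pi\,d\pi\le\|u\|_2^2\Big(C_kD^{-k/20}+2e^{D^{4/5}-D^{9/10}/2}\Big). \tag{3.11}$$
For $k=m$, the right side is $O(n^{-10})\|u\|_2^2$. We use (3.11) twice, recalling that $X_i$ is uniform and independent of $f_0$.

First, write $K_e-\mu_e=\sigma_e\sum_{1\le k<m}\hat\kappa_e(k)h_k+u_1$. Each $T_{h_k}$ is a polynomial of degree at most $k$, so $|T_{h_k}(X_i)|\lesssim D^{-1/40}$ w.o.p. Therefore
$$\mathbb P(A_e=1|\mathcal G)-\mu_e=Y_1+Y_2,\qquad|Y_1|\le\sigma_e^2/4,\qquad\mathbb EY_2^2=O(n^{-10}).$$
Let $p=\mathbb P(A_e=1|\mathcal Y)$. Take conditional expectations and apply Chebyshev's inequality. Outside a $\mathcal Y$-measurable event of probability $O(n^{-4})$, we get $|p-\mu_e|\le\sigma_e^2/2$, and hence $p(1-p)\ge\sigma_e^2/4$.

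Second, write $K_e-\mu_e=g+u_2$, where $g$ is constant on each bin and $u_2$ is orthogonal to $1,u,\dots,u^{m-1}$. This is an $m\times m$ linear system whose right side is $\lesssim\sigma_e^2$. Its matrix converges to the corresponding Gaussian matrix. That matrix is invertible, because a polynomial with zero Gaussian integral on each bin has $m$ roots. Hence $\|g\|_\infty\lesssim\sigma_e^2$.

Let $p'=\mathbb P(A_e=1|\mathcal Y,X_S)$. By (3.3) and (3.11),
$$\mathbb E(p'-p)^2\le8\|g\|_\infty^2\,I(X_S;\mathrm{bin}(U_e)\mid\mathcal Y)+O(n^{-9}).$$
On the exceptional event, the conditional information in $A_e$ is at most $\log2$. Off it, we bound relative entropy by the $\chi^2$ divergence. This gives
$$I(X_S;A_e\mid\mathcal Y)\le32\sigma_e^{-2}\|g\|_\infty^2\,I(X_S;\mathrm{bin}(U_e)\mid\mathcal Y)+O(n^{-4}).$$
The function $g$ does not depend on $\Lambda$, so we may fix $\Lambda\ge32\sigma_e^{-4}\|g\|_\infty^2$ for all $e$. Since $I(X_S;O_e\mid\mathcal Y)\ge q_eI(X_S;\mathrm{bin}(U_e)\mid\mathcal Y)$, (3.10) follows. $\square$

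### 3.1 Proof of Theorem 2.2

Let $\mathcal A_t$ be generated by the graph on $[t]$, and let $L_{(t)}$ be its likelihood ratio. Put $y_e=\lambda_e\bar A_e$, with $y_e=0$ on deleted pairs. Write
$$\frac{L_{(t)}}{L_{(t-1)}}=1+\zeta_t+\eta_t,\qquad\zeta_t=\frac1{\sqrt D}\sum_{i<j<t}y_{ij}y_{it}y_{jt},$$
with $\eta_t=0$ if $L_{(t-1)}=0$. Under $Q_n$, both $\zeta_t$ and $\eta_t$ are martingale differences, and $\sum_t\zeta_t=\mathcal S_n/\sqrt D$.

Let $b=\nu\ell^4$. Let $E_t$ be the event that the observed value of $(A_{jt})_{j<t}$ has null probability at least $e^{-b}$. This vector has the same product law under $P_n$ and $Q_n$. By (3.2), it has at most $\nu\ell^2$ ones w.o.p., and there are $e^{O(\nu\ell^3)}$ such vectors. So $E_t$ holds w.o.p. under both laws. We claim that
$$\sum_t\mathbb E_{Q_n}\big[L_{(t-1)}\eta_t^2\mathbf 1_{E_t}\big]\to0,\qquad\sum_t\mathbb E_{Q_n}\big[L_{(t-1)}|\eta_t|\mathbf 1_{E_t^c}\big]\to0. \tag{3.12}$$
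The second limit holds because $L_{(t-1)}|\eta_t|\le L_{(t)}+n^3L_{(t-1)}$.

For the first, fix $t$. Write $\chi_S=\prod_{j\in S}\chi_{jt}$ and $\kappa_j(z)=\kappa_{jt}(\sqrt D\langle z,X_j\rangle)$. Let $\langle\cdot\rangle_t$ denote integration of $X_1,\dots,X_{t-1}$ against their posterior law given $\mathcal A_{t-1}$. Define
$$g_S=\int\prod_{j\in S}\kappa_j\,d\pi,\qquad f_S=\prod_{j<\min S}(1+\chi_{jt}\kappa_j),\qquad g_S^*=\int f_S\prod_{j\in S}\kappa_j\,d\pi.$$
Let $k_0=\lceil16/\epsilon\rceil$. Expand $\prod_{j<t}(1+\chi_{jt}\kappa_j)$, and group the terms of degree at least $k_0$ by their $k_0$ largest indices. Since $g_S=0$ for $|S|=1$,
$$\frac{L_{(t)}}{L_{(t-1)}}=1+\sum_{2\le|S|<k_0}\chi_S\langle g_S\rangle_t+\sum_{|S|=k_0}\chi_S\langle g_S^*\rangle_t. \tag{3.13}$$
In (a)–(c) below, the graph on $[t-1]$ follows the geometric model, and the $A_{jt}$ are independent of it with their null law. This is the measure $L_{(t-1)}\,dQ_n$. Under it the $\chi_S$ are orthonormal.

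**(a) Terms with $|S|=2$.** By (3.5), $g_{\{i,j\}}=D^{-1/2}a_{it}a_{jt}U_{ij}+g'$, where $\mathbb Eg'=0$ and $|g'|\lesssim\sigma_{it}\sigma_{jt}/D$ w.o.p. Also $\mathbb E[U_{ij}|A_{ij}]=y_{ij}$, and
$$I(U_{ij};\mathcal A_{t-1}\mid A_{ij})\le I(X_i,X_j;A^{\{i,j\}}).$$
Apply (3.3) to $U_{ij}$ with $\mathcal F=\sigma(A_{ij})$, and to $g'$ with $\mathcal F$ trivial. Lemma 3.5 gives
$$\mathbb E\big(\langle g_{\{i,j\}}\rangle_t-D^{-1/2}a_{it}a_{jt}y_{ij}\big)^2\lesssim\frac{\mu_{it}\mu_{jt}}D\Big(\frac{\nu^2}D\theta_i\theta_j+n^{-2}\Big)+n^{-\infty}.$$
Since $\sum_{i,j,t}\mu_{it}\mu_{jt}\theta_i\theta_j\le\nu^3$, the sum over $i<j<t$ is $\lesssim\nu^5/D^2+1/n$, and so tends to zero.

**(b) Terms with $3\le|S|<k_0$.** Let $r$ be the inner product of two independent uniform points, and let $H_j=H_{\kappa_{jt},\kappa_{jt}}$. By Fubini's theorem and (3.5),
$$\mathbb Eg_S=0,\qquad\mathbb Eg_S^2=\mathbb E\prod_{j\in S}H_j(r)\lesssim D^{-|S|/2}\prod_{j\in S}\mu_{jt}+n^{-\infty}.$$
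Truncate the expansion of each $\kappa_{jt}$ at a large constant degree. This projects $g_S$ orthogonally onto polynomials of bounded degree. By (3.4), the squared error is $O(n^{-k_0-2})$. Hypercontractivity, (3.3) and Lemma 3.5 then give
$$\mathbb E\langle g_S\rangle_t^2\lesssim D^{-|S|/2}\big(\Theta(S)+n^{-2}\big)\prod_{j\in S}\mu_{jt}+n^{-k_0-2}.$$
By (3.2), the sum over $t$ and over $|S|=k$ is $\lesssim\nu^{k+1}D^{-k/2}+1/n\le D^{-4\epsilon}+1/n$.

**(c) The remainder.** Let $E_S\supset E_t$ be the event that $(A_{jt})_{j<\min S}$ has null probability at least $e^{-b}$. On $E_S$ we have $0\le f_S\le e^b$.

The variables $\chi_S\langle g_S^*\rangle_t\mathbf 1_{E_S}$ with $|S|=k_0$ are orthogonal. Indeed, if $j$ is the largest element of $S\triangle S'$, then $A_{jt}$ enters the product of the two variables only through one factor $\chi_{jt}$. By Jensen's inequality and Fubini's theorem,
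$$\mathbb E\big[\langle g_S^*\rangle_t^2\mathbf 1_{E_S}\big]\le\mathbb E\Big[\min\Big\{e^{2b},\prod_{j<\min S}(1+H_j(r))\Big\}\prod_{j\in S}|H_j(r)|\Big].$$
The event $|r|>D^{-1/4}$ contributes at most $2e^{2b-\sqrt D/2}=n^{-\infty}$. Otherwise $|H_j(r)|\lesssim\mu_{jt}\rho$, and the first product is at most $e^{\rho\sqrt D}$. Since $\rho\sqrt D$ has the law of $|U|+1$, this part is $\lesssim D^{-k_0/2}\prod_{j\in S}\mu_{jt}$. The sum over $S$ and $t$ is $\lesssim n(\nu/\sqrt D)^{k_0}+n^{-\infty}=O(1/n)$. This proves (3.12).

**(d) The limit law.** We now work under $Q_n$, with $v_n\to v<\infty$. We have
$$\sum_t\mathbb E[\zeta_t^2|\mathcal A_{t-1}]=\sum_{i<j}c_{ij}y_{ij}^2,\qquad c_{ij}=\frac1D\sum_{t>j}a_{it}^2a_{jt}^2\lesssim\frac{\nu^2}D.$$
This sum of independent terms has mean $v_n^2$ and variance $o(1)$. Hoeffding's inequality, applied conditionally on $(y_{it})_i$, shows that w.o.p.
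$$|\zeta_t|\lesssim D^{-1/2}\sum_{i<t}y_{it}^2\lesssim\nu/\sqrt D.$$
Thus $\sum_t\mathbb E\zeta_t^4\to0$, and so $\sum_t\zeta_t^2\to v^2$ in probability. The martingale central limit theorem [10, Corollary 3.1] gives $\sum_t\zeta_t\Rightarrow\mathcal N(0,v^2)$.

Fix $\delta\in(0,1)$. Let $t_*$ be the first $t$ with $L_{(t)}<\delta$, or $n$ if there is none. For $t\le t_*$ we have $L_{(t-1)}\ge\delta$. Split $\eta_t$ into its parts on $E_t$ and $E_t^c$, and center each conditionally. By (3.12), both $\sum_{t\le t_*}\eta_t$ and $\sum_{t\le t_*}\eta_t^2$ are $o_P(1)$. Therefore
$$\log L_{(t_*)}=\sum_{t\le t_*}\big(\zeta_t-\tfrac12\zeta_t^2\big)+o_P(1).$$
By Doob's inequality, the sum on the right is tight uniformly in $\delta$. Hence $\limsup_nQ_n(t_*<n)\to0$ as $\delta\to0$, which proves (2.3).

The claims about power follow from the Neyman–Pearson lemma and Le Cam's third lemma [20, Chapters 6 and 15]. Moreover,
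$$\mathrm{TV}(P_n,Q_n)=\mathbb E_{Q_n}(1-L_n)_+\to2\Phi(v/2)-1.$$

By passing to subsequences, it remains to prove (2.2) when $v_n\to\infty$. Since $\mathbb E\zeta_t^2\lesssim\nu^2/D$, for any fixed $v$ we can choose $t_n$ with $\sum_{t\le t_n}\mathbb E\zeta_t^2\to v^2$. Replace $K_e$ by the constant $\mu_e$ for all $e\not\subset[t_n]$. This cannot increase the distance, so $\liminf\mathrm{TV}(P_n,Q_n)\ge2\Phi(v/2)-1$. Let $v\to\infty$. $\square$

### 3.2 Proof of Corollary 2.3

The density of $\omega$ is proportional to $(1-u^2/D)^{(D-3)/2}$. It therefore equals $(1+o(1))\phi(u)$ uniformly for $|u|\le\ell$. If $\sigma_e^2\ge n^{-3}$, then $|t_e|\le\sqrt{6\ell}$, and
$$\mu_e\sim\Phi(-t_e),\qquad1-\mu_e\sim\Phi(t_e),\qquad\mathbb E[U\mathbf 1\{U\ge t_e\}]\sim\phi(t_e).$$
The function $\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. So $\lambda(\mu)$ changes by a factor $1+o(1)$ whenever $\mu$ and $1-\mu$ do. This proves (2.4). With (3.1), it gives
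$$s_n^2=(1+o(1))D_n^*+O(\ell). \tag{3.14}$$

In case (i), take $\theta_i=n^{-\alpha/2}$ and $N=\nu=n^{1-\alpha}$. The formula for $D_n^*$ follows from $J(\mu)\sim2\mu\log(1/\mu)$.

In case (ii), put $\gamma=1/(\tau-1)$ and $N=n^{(3-\tau)/2}$. Then
$$\mu_{ij}=\min\big(1,N^2/(ij)\big)^\gamma\le N/\sqrt{ij}.$$
Take $\theta_i=\sqrt{N/i}$, so that $\nu=O(N\ell)$. Now $N^{-3}D_n^*$ is a Riemann sum for
$$\frac16\int_{(0,\infty)^3}F(xy)F(yz)F(zx)\,dx\,dy\,dz=\frac1{12}\Big(\int_0^\infty F(u)\frac{du}{\sqrt u}\Big)^3, \tag{3.15}$$
where $F(u)=J(\min(1,u^{-\gamma}))$. The identity holds because $(x,y,z)\mapsto(xy,yz,zx)$ has Jacobian $2xyz$. For $1/2<\gamma'<\gamma$, we have $F(u)\le C\min(1,u^{-\gamma'})$. This bound is decreasing and makes (3.15) finite, so dominated convergence applies.

In both cases $D_n^*\ge cN^3$. If $D\ge N^{2.8}$, then (2.1) holds and Theorem 2.2 applies. Otherwise $D_n^*/D\to\infty$, and we put $N'=D^{1/2.8}$. Restrict the graph to $\lceil N'n^\alpha\rceil$ vertices in case (i), or to $\lceil N'\rceil$ vertices in $[2N,4N]$ in case (ii). The restricted model satisfies (2.1), and its variance $s^2$ is at least $cN'^3\gg D$. Hence the distance tends to one. $\square$

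### 3.3 Proof of Theorem 2.5

Put $x_i=n^{-\alpha/2}w_i$ and $N=n^{1-\alpha/\max(1,2\gamma)}$. Let $n_*=n$ if $\gamma<1/2$, and $n_*=N$ if $\gamma>1/2$. Let $\mathcal W_\delta=[\delta n_*,n_*/\delta]\cap[n]$.

**(a) The triples that carry the variance.** If $\gamma<1/2$, take $\theta_i=x_i$. Then $\nu=O(N)$, $a_{ij}^2=O(\ell x_ix_j)$, and $s_n^2$ has order $(N\ell)^3$. If $\gamma>1/2$, then $x_i$ has order $(N/i)^\gamma$. Take $\theta_i=C\sqrt{N/i}$. As in Section 3.2, $\nu=O(N\ell)$, $a_{ij}^2\le C\min(1,N^2/(ij))^{\gamma'}$, and $s_n^2$ has order $N^3$. In both cases, these bounds give two facts.

- Triples not contained in $\mathcal W_\delta$ contribute a fraction of $s_n^2$ whose upper limit tends to zero with $\delta$.
- For fixed $\delta$, each triple in $\mathcal W_\delta$ contributes $O(s_n^2/n_*^3)$.

By (3.14), $s_n^2\sim D_n^*$, and (2.1) holds whenever $D_n^*/D$ is bounded. It now suffices to prove that
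$$\hat{\mathcal Z}_n=\mathcal S_n/s_n+o_P(1)\quad\text{under }Q_n. \tag{3.16}$$
Indeed, Theorem 2.2 with $D=\lceil D_n^*\rceil$ then gives the null limit. The limit under $P_n$ follows from (2.3) and Le Cam's third lemma.

**(b) Accuracy of the groups.** For some $c>0$, the vertices with $x_j\le1/(3\ell)$ carry a fraction $1-O(n^{-c})$ of $\|x\|_1$, and $\max_ix_i=O(n^{-c}\|x\|_1)$. So, for $x_i,x_j\le3\ell$,
$$\mu_i=(1-O(n^{-c}))\,x_i\|x\|_1,\qquad|\mu_i-\mu_j|\ge\tfrac12|x_i-x_j|\,\|x\|_1. \tag{3.17}$$
If $x_i>3\ell$, then $\mu_i\ge2\ell\|x\|_1$. By Chebyshev's and Bernstein's inequalities, with probability tending to one,
$$\sum_jr_j=(1+O(\ell^{-2}))\frac{\|x\|_1^2}{\ell},\qquad\Big|r_i-\frac{\mu_i}\ell\Big|\le\sqrt{\ell\mu_i}+\ell^2\quad\text{for all }i.$$

The part of $\mathcal S_n$ from triples meeting $\mathcal R$ has second moment at most $3s_n^2/\ell$, and may be ignored. Condition on $\mathcal R$ and on the pairs meeting it, and assume the last display. The groups are then fixed, and the remaining edges are independent.

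Every vertex $i$ in a group $a$ satisfies $x_i\le3\ell$ and $x_i=(1+O(\ell^{-2}))\hat x_a$. Hence, on every block with $\hat\lambda_{ab}\ne0$, uniformly,
$$\mu_{ij}=x_ix_j,\qquad\sigma_{ij}^2\sim\hat\mu_{ab}(1-\hat\mu_{ab}),\qquad\lambda_{ij}\sim\hat\lambda_{ab}. \tag{3.18}$$
For $i,j$ in the same group, (3.17) gives $|x_i-x_j|\lesssim|\hat x_i-\hat x_j|+(x_i/\|x\|_1)^{1/2}$. The ranges of $\hat x$ over the groups add up to at most $\ell$. So the vectors $\tilde x_a=\Pi(x_i)_{i\in a}$ satisfy
$$\sum_a\|\tilde x_a\|^2\lesssim1. \tag{3.19}$$

Call a triple *used* if it lies in three distinct groups with all three $\hat\lambda$ nonzero. Vertices of $\mathcal W_\delta$ have $x_i=O(1)$ and $\mu_i\ge n^c$, so they pass both cutoffs in step 2. Only $O(\ell^4)$ vertices lie in discarded groups. Thus, apart from $o(n_*^3)$ exceptions, an unused triple in $\mathcal W_\delta\setminus\mathcal R$ has a pair with $\mu_{ij}\ge1-2/\ell$. This occurs only if $\gamma>1/2$, and then $a_{ij}^2=o(1)$ by (3.1).

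By (a), the used triples therefore carry variance $(1+o_P(1))s_n^2$. By (3.18), the denominator of $\hat{\mathcal Z}_n$ is $(1+o_P(1))s_n$, and
$$\sum_{a<b<c}\hat\lambda_{ab}\hat\lambda_{bc}\hat\lambda_{ca}\operatorname{tr}(\bar A_{ab}\bar A_{bc}\bar A_{ca})=\mathcal S_n+o_P(s_n). \tag{3.20}$$

**(c) The numerator.** On the relevant blocks, $B_{ab}=\Pi\bar A_{ab}\Pi+\tilde x_a\tilde x_b^\top$ and $\hat\lambda_{ab}\lesssim1$. Expand the trace.

The cubic term differs from the trace in (3.20) by a trilinear form with coefficient tensor $\Pi^{\otimes3}-I_k^{\otimes3}$. This tensor has squared norm $k^3-(k-1)^3\le3k^2$. Different triples of groups are orthogonal, so the total error has variance $O(s_n^2/k)$.

The quadratic terms have the form $\tilde x_b^\top\bar A_{bc}\Pi\bar A_{ca}\tilde x_a$. They are centered and orthogonal. By (3.19), their total variance is
$$\lesssim\sum_{a,b}\|\tilde x_a\|^2\|\tilde x_b\|^2\max_{i,j}\sum_h\mu_{ih}\mu_{jh}\lesssim\nu^2,$$
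and so is $o(s_n^2)$.

The other terms have the form $\|\tilde x_b\|^2\tilde x_c^\top\bar A_{ca}\tilde x_a$ or $\|\tilde x_a\|^2\|\tilde x_b\|^2\|\tilde x_c\|^2$. By (3.19), their weighted sum has $L^2$ norm $\lesssim1$. This proves (3.16). $\square$

### 3.4 Proof of Theorem 2.6

**(i)** We use the decomposition of [22] into a linear and a cubic part. We need its remainder to be small on the scale of the cubic part, so we derive it directly.

Let $p=n^{-\alpha}$ and $d=np$. Both statistics have the form $F=\sum_{i<j<k}A_{ij}A_{jk}A_{ki}\,\psi(d_i,d_j,d_k)$, where
$$\psi=\frac1{xyz}\qquad\text{or}\qquad\psi=\frac2n\Big(\frac1{x(x-1)}+\frac1{y(y-1)}+\frac1{z(z-1)}\Big).$$
Let $\psi_{ijk}$ and $\psi'_{ijk}$ be the values of $\psi$ and $\partial_x\psi$ at $(\mu_i,\mu_j,\mu_k)$. They have orders $\psi_0=\psi(d,d,d)$ and $\psi_0/d$. Define
$$c_i=\sum_{j<k}\psi'_{ijk}\mu_{ij}\mu_{jk}\mu_{ki},\qquad b_{ij}=\sum_k\psi_{ijk}\mu_{ik}\mu_{jk}+c_i+c_j,$$
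$$F_1=\sum_{i<j}b_{ij}\bar A_{ij},\qquad F_3=\sum_{i<j<k}\psi_{ijk}\bar A_{ij}\bar A_{jk}\bar A_{ki}.$$
The null variance of $F_3$ has order $\psi_0^2d^3$.

Let $\partial_{ij}$ denote the change when $A_{ij}$ is switched from $0$ to $1$. W.o.p. all degrees have relative error $\lesssim d^{-1/2}$. Up to relative errors of that size in each summand,
$$\partial_{ij}F=\sum_k\psi_{ijk}A_{ik}A_{jk}+\sum_{k<h}\big(\psi'_{ikh}A_{ik}A_{ih}+\psi'_{jkh}A_{jk}A_{jh}\big)A_{kh},$$
where $k,h\notin\{i,j\}$. The first sum differs from its mean plus $\partial_{ij}F_3$ by a term of variance $O(\psi_0^2np^3)$. The number of common neighbors of $i$ and $j$ has second moment $O(np^2+n^2p^4)$. A count of the triangles at a vertex, with bounded weights, has mean $O(n^2p^3)$ and variance $O(n^2p^3+n^3p^5)$. These estimates give
$$\mathbb E\big[\partial_{ij}(F-F_1-F_3)\big]^2\lesssim\psi_0^2np^2(p+1/d).$$
By the Efron–Stein inequality, $\mathrm{Var}(F-F_1-F_3)=o(\mathrm{Var}F_3)$.

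For $\mathcal T_n$, put $w=\sum_iw_i$. Up to factors $1+O(1/n)$, the sum in $b_{ij}$ equals $1/(pw^2)$, and $c_i=-1/(2pw^2)$. This is the cancellation observed in [22]. It gives $\mathrm{Var}F_1=o(\mathrm{Var}F_3)$.

For $\overline{\mathcal C}_n$, we have $b_{ij}=O(\psi_0np^2)$. Since $\psi$ is asymptotically homogeneous of degree $-2$,
$$\sum_{i<j}\mu_{ij}b_{ij}=(3-2+o(1))\sum_{i<j<k}\psi_{ijk}\mu_{ij}\mu_{jk}\mu_{ki},$$
which has order $\psi_0d^3$. With Cauchy–Schwarz, this shows that $\mathrm{Var}F_1/\mathrm{Var}F_3$ has exact order $n^{1-2\alpha}$.

The martingale argument of Section 3.1(d) applies to any linear combination of $\mathcal S_n/s_n$ and the standardized dominant part of $F$. So these two variables are jointly asymptotically normal. By Le Cam's third lemma, the efficiency is the limit of their squared correlation. For $F_1$ the correlation is zero. For $F_3$ it is positive. Since $\lambda_{ij}\sim\sqrt{2\alpha\ell}$ uniformly, its square is asymptotic to
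$$\frac{\big(\sum\psi_{ijk}w_i^2w_j^2w_k^2\big)^2}{\sum w_i^2w_j^2w_k^2\ \sum\psi_{ijk}^2w_i^2w_j^2w_k^2}.$$
Up to a common factor, $\psi_{ijk}$ is asymptotic to $(w_iw_jw_k)^{-1}$ for $\mathcal T_n$, and to $w_i^{-2}+w_j^{-2}+w_k^{-2}$ for $\overline{\mathcal C}_n$. Substitution gives the stated values.

**(ii)** We use the notation of Section 3.3. Let $V=\{i:i\le\sqrt{nN}\}$. Let $\mathcal S'$ be the part of $\mathcal S_n$ from triples inside $V$, and let $\mathcal T'$ be the part of $\mathcal T_n$ from triples avoiding $V$. They depend on disjoint sets of pairs, so they are independent under $Q_n$. By Section 3.3(a), $\mathcal S_n-\mathcal S'=o_P(s_n)$.

Given that $i,j,k$ form a triangle, their degrees are independent. Also $d_i=2+Y$, where $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\ge\mu_i-2$. So the conditional mean of $1/d_i$ is at most $\min(1/2,1/\mathbb EY)\le2/\mu_i$. Since $\alpha=1$, we have $x_ix_j\le1$ for all $i$ and all $j\ge n/2$, when $n$ is large. Hence $\mu_i\ge cx_i\|x\|_1$, and
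$$\mathbb E_{Q_n}(\mathcal T_n-\mathcal T')\le C\sum_{i\in V}\frac{x_i}{\|x\|_1}\to0.$$

By (2.3), $L_n-\exp(\mathcal S'/\sqrt D-v^2/2)\to0$ in probability. The sequence $L_n$ is uniformly integrable, because its limit law has mean one. Truncating the exponential and using independence, we obtain
$$\mathbb E_{P_n}f(\mathcal T_n)=\mathbb E_{Q_n}[L_nf(\mathcal T')]+o(1)=\mathbb E_{Q_n}f(\mathcal T_n)+o(1).\qquad\square$$
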